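# Communication-Optimal Collaborative Learning of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $K$ agents can jointly learn an $\varepsilon$-equilibrium of an $n\times n$ zero-sum game from noisy payoffs. A single agent needs $\tilde\Theta(n/\varepsilon^2)$ time. We show that for every $K\le n$ and every $\varepsilon$, all agents can learn an equilibrium in $\tilde O(n/(K\varepsilon^2))$ time while each exchanges $\tilde O(\min\{n,\varepsilon^{-2}\})$ bits. We also prove a lower bound that matches up to logarithmic factors. The main ingredient is a multi-scale regularizer that makes the future queries of a variance-reduced method predictable, so that they can be sampled in advance and in parallel.

## 1 Introduction

Self-play, boosting and robust learning all reduce to finding an equilibrium of a zero-sum game. The payoffs often have to be estimated by simulation, and a large game calls for many simulators running side by side. The usual parallel methods exchange a full strategy vector in every iteration, so their traffic grows with both the size of the game and the accuracy.

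For bandits, much less traffic is needed. Karpov and Zhang [14] showed that agents can identify the best arm with almost full speedup using polylogarithmically many words each. Games are harder, because the payoff of an action depends on an opposing strategy that keeps changing. This paper addresses the following question:

> *How many bits must each agent exchange so that $K$ agents learn an equilibrium $K$ times faster than one?*

**The Collaborative Learning Model.** There are $K$ agents, who can take samples, and a coordinator, who cannot [12, 14, 18]. In each round the coordinator sends a message to every agent. The agent then takes some samples, possibly adaptively, and replies.

The length of a round is the largest number of samples that one agent takes in it. The *time* of an algorithm is the sum of these lengths, so handing a sequential algorithm from one agent to the next saves no time. The *communication cost* of an agent is the number of bits it sends and receives.

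Messages are nonempty and self-delimiting. An agent acts only on its messages, its samples and its random bits, so timing carries no information. Local computation is not charged. At the end, *every agent* outputs a solution.

**Equilibrium Learning in Zero-Sum Games.** The game is an unknown matrix $A\in[-1,1]^{n\times n}$ with $n\ge2$. Sampling entry $(i,j)$ returns an independent value in $[-1,1]$ with mean $A_{ij}$. Given $\varepsilon\in(0,1)$, we want an *$\varepsilon$-equilibrium*, that is, probability vectors $x,y$ with
$$\mathrm{gap}(x,y)\triangleq\max_i (Ay)_i-\min_j (A^\top x)_j\le\varepsilon .$$
An algorithm *solves* the problem if, on every game, with probability at least $0.99$ all agents output an $\varepsilon$-equilibrium.

**Speedup.** One agent can solve the problem in $O(n\log n/\varepsilon^2)$ time [10, 16], and needs $\Omega(n/\varepsilon^2)$ time (this also follows from Theorem 9). We say that an algorithm with worst-case time $T$ has *speedup* $n/(\varepsilon^2T)$. A tilde hides factors polylogarithmic in $n/\varepsilon$, and a *word* is $O(\log(n/\varepsilon))$ bits.

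**Our Results.** For $K\le n$, we determine the communication needed for almost full speedup, up to logarithmic factors.

- At high accuracy ($\varepsilon^{-2}>n$), speedup $\tilde\Omega(K)$ is possible with $O(n\log n)$ words per agent and $O(\sqrt K)$ rounds (Theorem 1). Over the whole run, an agent exchanges only logarithmically more than one strategy vector. This is our main result.
- With many actions ($n\ge\varepsilon^{-2}$), speedup $\tilde\Omega(K)$ is possible with $O(\varepsilon^{-2}\log n)$ words per agent (Theorem 7). This case is a short combination of known ideas.
- Every algorithm whose speedup exceeds an absolute constant needs $\Omega(\min\{n,\varepsilon^{-2}\})$ bits per agent (Theorem 9).

The lower bound uses the requirement that every agent learns the equilibrium. If only the coordinator must output it, our upper bounds still hold, but we do not know whether they are tight.

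### 1.1 Related Work

Collaborative pure exploration was introduced by Hillel et al. [12] and developed by Tao et al. [18]. Karpov and Zhang [14] determined its communication cost for top-$m$ arm identification, up to logarithmic factors. We use two of their devices: keeping the statistics of an arm with the agent that owns it, and dividing a sampling workload by a linear scan. Salgia and Chi [17] study a similar trade-off for Q-learning.

Grigoriadis and Khachiyan [10] parallelized their algorithm for matrix games in shared memory. In the present model, mini-batch stochastic mirror-prox [13] has almost full speedup with $\tilde O(1/\varepsilon)$ rounds and $\tilde O(n/\varepsilon)$ words per agent. Local updates [8] and statistical similarity [3] can reduce the number of rounds for saddle-point problems, but each round still exchanges full vectors. We know of no earlier algorithm with almost full speedup and $\tilde O(n)$ bits per agent for all $K\le n$ and all $\varepsilon$.

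The communication complexity of equilibria has also been studied when each player knows its own payoffs [9], and that of linear programming when the constraints are split among machines [19]. These models have a fixed division of the input and no sampling.

## 2 Learning at High Accuracy

**Notation.** We number the rows $1,\dots,n$ and the columns $n+1,\dots,2n$, and call both *actions*. Let $\mathcal Z\subset\mathbb R^{2n}$ be the set of strategy pairs $z=(x,y)$. We write $w\propto f$ for the point of $\mathcal Z$ obtained by normalizing each half of $f$. With $M=\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix}$,
$$\langle Mz,z\rangle=0,\qquad \mathrm{gap}(z)=\max_{u\in\mathcal Z}\,-\langle Mz,u\rangle. \tag{1}$$
The gap is nonnegative and $1$-Lipschitz in $\ell_1$.

If $i$ and $j$ belong to different players, a *sample of $M_{ij}$* is a $\pm1$ variable with mean $M_{ij}$, obtained by randomly rounding one sample of the game. Otherwise it is $0$ and takes no time.

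Let $\mathrm{KL}(w\|z)=\sum_{j=1}^{2n}w(j)\ln\frac{w(j)}{z(j)}$. It is convex in each argument. The standard Hellinger and Pinsker inequalities, applied to each half, give
$$\|\sqrt w-\sqrt z\|_2^2\le\min\{\mathrm{KL}(w\|z),\ \|w-z\|_1\},\qquad \|w-z\|_1^2\le4\,\mathrm{KL}(w\|z). \tag{2}$$

### 2.1 The Algorithm

Throughout this section $K\le\min\{n^2,\varepsilon^{-2}\}$. Algorithm 1 runs for $R\approx\sqrt K$ epochs. In epoch $r$, the agents first estimate $Mz_{r-1}$ together, where $z_{r-1}$ is the output of the previous epoch. They do so on an $R\times R$ grid, at a cost of $O(n/R)$ words each. Agent $r$ then runs a sequential method, using its own samples to estimate $M(w-z_{r-1})$ at each iterate $w$.

The obstacle is time. The sequential part of a single epoch needs about $n/(K\varepsilon^2)$ samples, which is the budget of the entire run. Agent $r$ must therefore take most of its samples before its turn, without knowing its iterates. We let the waiting agents sample under an *envelope*, the running maximum of the past outputs. To keep the envelope small, we pull each iterate towards past averages at all dyadic time scales.

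The subroutines share the following parameters:

- $R$ is the largest power of two with $R^2\le K$. Thus $R\le n$ and $R\varepsilon\le1$.
- $L\triangleq\log_2R+1$ and $\Lambda\triangleq2(L+3)\ln n+2$.
- $\eta\triangleq\lceil400\Lambda/(R\varepsilon)\rceil$. An epoch has $m\triangleq80\eta^2$ steps of size $\alpha\triangleq1/(80\eta)$, so $\alpha m=\eta$ and $\alpha^2m=1/80$.
- $N\triangleq R\lceil9\eta^2\ln(4en)\rceil$ is the sample size for the joint estimate.
- $\nu\triangleq1/\lceil1600/\varepsilon\rceil$ is the rounding precision. Note that $12\nu R\le1$.

*Rounding.* To compute $\mathrm{Round}(w)$, replace each $(1-\nu)w(j)$ by the next larger multiple of $\nu/n$. Each half now sums to at most $1$, and we add the deficit to its first coordinate. The result $z\in\mathcal Z$ has positive entries and satisfies $z\ge(1-\nu)w$. This inequality implies
$$\|z-w\|_1\le4\nu,\qquad \mathrm{KL}(u\|z)\le \mathrm{KL}(u\|w)+4\nu\quad\text{for all }u\in\mathcal Z. \tag{3}$$

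*Anchors.* For each level $\ell=0,\dots,L-1$, divide the epochs into consecutive *blocks* of length $2^\ell$. For a block $I$, let $z_I$ be the average of $z_r$ over $r\in I$, and let $I^-$ be the preceding block of the same level. If $I$ is the first block, put $z_{I^-}=z_0$. The level-$\ell$ *anchor* of an epoch $r\in I$ is $a_{r,\ell}\triangleq z_{I^-}$. In particular, $a_{r,0}=z_{r-1}$.

*Tickets.* For each step $t\in[m]$ and each pair of actions $(i,j)$, agent $k\le R$ privately draws an independent uniform *ticket* $U_{k,t,i,j}\in(0,1)$. Attached to the ticket is an independent sample $X_{k,t,i,j}$ of $M_{ij}$. This sample is taken at most once, and only when the algorithm asks for it.

**Algorithm 1: Collab-Game-Accurate**

1. Let $z_0=v_0$ be the pair of uniform strategies.
2. For $r=1,\dots,R$:
   - (a) The coordinator sets $q_r(j)$ to the smallest integer power of $2$ that is at least $2\max_{r'<r}z_{r'}(j)$. It sends the coordinates where $q_r\ne q_{r-1}$ to agents $r,\dots,R$. Here $q_0=0$.
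   - (b) Each agent $k\in\{r,\dots,R\}$ takes and stores all missing samples $X_{k,t,i,j}$ with $U_{k,t,i,j}\le q_r(j)$.
   - (c) $h_r\gets$ GridProduct$(z_{r-1})$.
   - (d) The coordinator sends $h_r$, $v_{r-1}$ and the anchors $a_{r,\ell}$ to agent $r$, which returns $(z_r,v_r)\gets$ LocalSolve$(r)$.
3. The coordinator sends $\frac1R\sum_{r=1}^R z_r$ to all agents, who output it.

**Algorithm 2: GridProduct$(z)$**

1. The coordinator independently draws $N$ actions from each half of $z$, and sorts the $2N$ draws.
2. Fix a partition of $[2n]$ into intervals $B_1,\dots,B_R$ of length at most $\lceil2n/R\rceil$. Cut the sorted list after every $2N/R$ draws and wherever it enters a new interval. This gives at most $2R$ pieces.
3. Index $R^2$ agents by $(a,b)\in[R]^2$. Agent $(a,b)$ receives pieces $2b-1$ and $2b$ as actions with multiplicities. For each $i\in B_a$, it takes a fresh sample of $M_{ij}$ for every draw $j$ in its pieces, and returns the sum.
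4. The coordinator sets $h(i)$ to $1/N$ times the total of the sums for $i$, and returns $h$.

**Algorithm 3: LocalSolve$(r)$**

1. $b_1\gets v_{r-1}$.
2. For $t=1,\dots,m$:
   - (a) Compute
   $$w_t\gets\arg\min_{w\in\mathcal Z}\Big\{\alpha\langle h_r,w\rangle+\frac1m\sum_{\ell=0}^{L-1}2^{-\ell}\,\mathrm{KL}(w\|a_{r,\ell})+\mathrm{KL}(w\|b_t)\Big\}.$$
   - (b) Set $p_t\gets(w_t+z_{r-1})/2$. Taking any needed sample that is not yet stored, compute for every action $i$
   $$c_t(i)\gets\sum_j\mathbf 1[U_{r,t,i,j}\le p_t(j)]\;\frac{w_t(j)-z_{r-1}(j)}{p_t(j)}\;X_{r,t,i,j}.$$
   - (c) Set $b_{t+1}\propto w_t\,e^{-\alpha c_t}$.
3. Return $z_r=\mathrm{Round}(\frac1m\sum_tw_t)$ and $v_r=\mathrm{Round}(b_{m+1})$.

**Remark.** Several components are known. Variance reduction for matrix games, and sampling from the sum of two strategies, are due to Carmon et al. [4, 5]. Alacaoglu and Malitsky [1] anchor at an average of the previous epoch. Machines take turns on the inner loop in the distributed SVRG of Lee et al. [15], whose sampling distribution is fixed in advance. The grid layout is standard in parallel linear algebra [11].

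Geometrically weighted regularizers appear in [2, 6], where they serve to make gradients small. The closest precedent for Lemma 5 is due to Zhang et al. [20], who bound the running maximum of Hedge against an approximately best-responding opponent. Here neither player best-responds, and the bound comes from the anchors.

### 2.2 The Analysis

**Theorem 1.** *Let $K\le\min\{n^2,\varepsilon^{-2}\}$. Algorithm 1, stopped at a suitable deadline, solves equilibrium learning in time*
$$O\!\left(\frac{n\log^3n\,\log^4(2K)}{K\varepsilon^2}\right).$$
*It uses $O(\sqrt K)$ rounds and $O(n\log n)$ words of communication per agent.*

We first analyze the algorithm without a deadline. Write $w_{r,t}$, $c_{r,t}$, $b_{r,t}$ for the variables of epoch $r$. Let $\bar w_r$, $\bar w_I$ and $\bar w$ be the averages of the iterates $w_{r,t}$ over epoch $r$, over a block $I$ and over the whole run. Since $z_I\ge(1-\nu)\bar w_I$, inequality (3) applies to every pair $(z_I,\bar w_I)$. Define
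$$D_{r,\ell}\triangleq\frac1m\sum_{t=1}^m\mathrm{KL}(w_{r,t}\|a_{r,\ell}),\qquad \mathcal D\triangleq\sum_{r=1}^R\sum_{\ell=0}^{L-1}2^{-\ell}D_{r,\ell}.$$
These quantities are bounded, because every anchor has entries at least $\nu/n$.

**Correctness.** Taking a sample early does not change the iterates. We may thus regard the tickets and samples with index $(r,t)$ as revealed only when $c_{r,t}$ is computed. "The past" refers to this order. The two estimation errors are
$$\xi_r\triangleq h_r-Mz_{r-1},\qquad \zeta_{r,t}\triangleq c_{r,t}-M(w_{r,t}-z_{r-1}).$$

**Claim 2.** *Let $\kappa_{r,t}=\mathrm{KL}(w_{r,t}\|z_{r-1})$. Conditioned on the past, $\xi_r$ and $\zeta_{r,t}$ have mean zero, and for every action $i$,*
$$\mathbb E\,e^{\pm\alpha\zeta_{r,t}(i)}\le e^{4\alpha^2\kappa_{r,t}},\qquad \mathbb E\,e^{\eta\xi_r(i)}\le e^{\eta^2/(2N)},\qquad \mathbb E\|\xi_r\|_\infty^2\le\frac{2\ln(4en)}N .$$

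The next lemma controls both the gap and the movement of the iterates. It and the claim are proved in Appendix A.

**Lemma 3.** $\ \eta R\cdot\mathbb E[\mathrm{gap}(\bar w)]+\frac12\mathbb E[\mathcal D]\le\Lambda$.

Both terms on the left are nonnegative. Hence $\mathbb E[\mathcal D]\le2\Lambda$ and $\mathbb E[\mathrm{gap}(\bar w)]\le\varepsilon/400$. By (3), the output has expected gap at most $\varepsilon/400+4\nu\le\varepsilon/200$. By Markov's inequality, it is an $\varepsilon$-equilibrium with probability at least $0.995$.

**Communication Cost.** Every transmitted number is a ratio of integers bounded by $\mathrm{poly}(n/\varepsilon)$, so it takes $O(1)$ words.

**Lemma 4.** *Algorithm 1 uses $O(R)$ rounds and $O(n\log n)$ words per agent.*

*Proof.* An epoch has $O(1)$ rounds. Each $q_r(j)$ with $r\ge1$ is a power of two in $[2/n,2]$ and never decreases, so Step 2(a) costs an agent $O(n\log n)$ words in total.

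In GridProduct, a piece lies within one interval. An agent therefore receives and returns $O(n/R)$ words per call, and $O(n)$ words over all calls.

An agent runs LocalSolve at most once, which costs $O(nL)=O(n\log n)$ words. The final message has $O(n)$ words. ∎

**Time Complexity.** We first show that the envelope has small total mass.

**Lemma 5.** $\ \sum_{j}\max_{1\le r\le R}z_r(j)\le L(3+2\mathcal D)$.

*Proof.* The blocks form a complete binary tree whose root is $[R]$ and whose leaves are the epochs. Consider an internal block $J$ with children $I^-$ and $I$ at level $\ell$, and put $\delta_J=\sqrt{z_I}-\sqrt{z_{I^-}}$. By (2), (3) and convexity,
$$\|\delta_J\|_2^2\le2\,\mathrm{KL}(\bar w_I\|z_{I^-})+2\|z_I-\bar w_I\|_1\le2\cdot2^{-\ell}\sum_{r\in I}D_{r,\ell}+8\nu .$$
Each pair $(r,\ell)$ occurs for at most one $J$, and there are fewer than $R$ internal blocks. Thus $\sum_J\|\delta_J\|_2^2\le2\mathcal D+1$.

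The value $z_J(j)$ lies between $z_{I^-}(j)$ and $z_I(j)$. Moving from $J$ to either child therefore changes its square root by at most $|\delta_J(j)|$. Walking from the root to the leaf $r$ gives
$$\sqrt{z_r(j)}\le\sqrt{z_{[R]}(j)}+\sum_{J\ni r}|\delta_J(j)|.$$
The right side has $L$ terms. By Cauchy–Schwarz,
$$\max_r z_r(j)\le L\Big(z_{[R]}(j)+\sum_J\delta_J(j)^2\Big),$$
where the sum now runs over all internal blocks. Summing over $j$ proves the lemma. ∎

**Lemma 6.** *The expected time of Algorithm 1 is $O(n\eta^2L\Lambda)$.*

*Proof.* Samples are taken in three places.

*GridProduct.* An agent handles at most $4N/R$ draws and $\lceil2n/R\rceil\le3n/R$ coordinates. The $R$ calls take time at most $12Nn/R=O(n\eta^2\log n)$.

*Sampling in advance.* The vectors $q_{r-1}$ and $q_r$ are independent of the tickets of agents $r,\dots,R$. Condition on these two vectors. The number $Y_k$ of samples that agent $k$ takes in Step 2(b) is then a sum of independent indicators, with mean at most $\mu=mn\|q_r-q_{r-1}\|_1$. Hence $\mathbb E\,e^{Y_k}\le e^{2\mu}$, and Jensen's inequality gives $\mathbb E\max_kY_k\le\ln R+2\mu$.

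Since $q_r$ never decreases, the expected total over all epochs is at most $R\ln R+2mn\,\mathbb E\|q_R\|_1$. By Lemmas 5 and 3,
$$\mathbb E\|q_R\|_1\le4\,\mathbb E\sum_j\max_{0\le r\le R}z_r(j)\le8+4L(3+4\Lambda).$$

*Sampling on demand.* Fix a step of LocalSolve$(r)$, and write $w=w_{r,t}$ and $z=z_{r-1}$. A needed sample is missing only if $q_r(j)<U_{r,t,i,j}\le p_t(j)$. This ticket is independent of $q_r$ and $p_t$. Since $q_r\ge2z$,
$$p_t(j)-q_r(j)\le\frac{w(j)-3z(j)}2\le\Big(\sqrt{w(j)}-\sqrt{z(j)}\Big)^2 .$$
The last inequality is $s^2-4s+5\ge0$ for $s=\sqrt{w(j)/z(j)}$. By (2), the step takes at most $n\kappa_{r,t}$ new samples in conditional expectation. The expected total over all steps is at most $nm\,\mathbb E[\mathcal D]\le2nm\Lambda$.

Adding the three bounds, and using $m=80\eta^2$ and $R\le n$, proves the lemma. ∎

*Proof of Theorem 1.* We have $\eta=O(\Lambda/(R\varepsilon))$, $R^2>K/4$ and $\Lambda=O(L\log n)$. So the bound of Lemma 6 has the order stated in the theorem. Set the deadline to $200$ times that bound. It is missed with probability at most $0.005$, so the success probability is at least $0.99$.

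To enforce the deadline, the agents report their sample counts in every round and are told how much time remains. This adds $O(R)$ words per agent to the bound of Lemma 4. ∎

## 3 Learning with Many Actions

### 3.1 Algorithm and Analysis

When $n$ is large, even one strategy vector is too expensive to send. We run the randomized multiplicative weights method of [10]. As in [14], the statistics of each action stay with one agent, which reports only a summary. Let $\theta=\varepsilon/1000$ and $\tau=\lceil\theta^{-2}\ln n\rceil$.

**Algorithm 4: Collab-Game-Large**

1. Divide the rows, and likewise the columns, evenly among the agents. Every action starts with weight $1$.
2. For $t=1,\dots,\tau$:
   - (a) Each agent proposes one of its rows, drawn in proportion to the weights. It also sends the natural logarithm of its total row weight, rounded to the nearest multiple of $\theta$.
   - (b) The coordinator picks an agent in proportion to the rounded total weights, and lets $i_t$ be its proposal. A column $j_t$ is chosen in the same way. Both are sent to all agents.
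   - (c) The owner of each action $i$ lets $g_t(i)$ be a sample of $M_{ij_t}$ if $i$ is a row, and of $M_{ii_t}$ if $i$ is a column. It multiplies the weight of $i$ by $e^{-\theta g_t(i)}$.
3. Every agent outputs $\hat z=\frac1\tau\sum_ts_t$, where $s_t\in\mathcal Z$ is the pure strategy pair $(i_t,j_t)$.

**Theorem 7.** *For $K\le n$, Algorithm 4 solves equilibrium learning in time $O(n\log n/(K\varepsilon^2))$, using $O(\varepsilon^{-2}\log n)$ words per agent.*

*Proof.* An iteration takes at most $2\lceil n/K\rceil$ time and $O(1)$ words per agent. It remains to bound the gap.

Let $z_t\in\mathcal Z$ be the normalized weights before iteration $t$, and let $\tilde z_t$ be the mean of $s_t$ given the earlier iterations. Rounding changes each selection probability by a factor in $[e^{-\theta},e^\theta]$, so $\|\tilde z_t-z_t\|_1\le4\theta$. Given also $s_t$, the vector $g_t$ has mean $Ms_t$. By (1) and $\|Mz_t\|_\infty\le1$,
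$$\mathbb E\langle g_t,z_t\rangle=-\mathbb E\langle\tilde z_t-z_t,Mz_t\rangle\ge-4\theta .$$
Summing Lemma 13 (Appendix C) over $t$ gives, for all $u\in\mathcal Z$,
$$\theta\sum_t\langle g_t,z_t-u\rangle\le2\ln n+\tau\theta^2 .$$
Lemmas 12 and 14 give
$$\mathbb E\max_u\theta\sum_t\langle g_t-Ms_t,u\rangle\le2\ln n+\tau\theta^2 .$$
Combining the three displays,
$$\theta\tau\,\mathbb E[\mathrm{gap}(\hat z)]=\mathbb E\max_u\Big(-\theta\sum_t\langle Ms_t,u\rangle\Big)\le4\ln n+6\tau\theta^2\le10\tau\theta^2 .$$
So the expected gap is at most $\varepsilon/100$, and Markov's inequality applies. ∎

We use Algorithm 4 when $n\ge\varepsilon^{-2}$ and Algorithm 1 otherwise.

**Corollary 8.** *For every $K\le n$ and every $\varepsilon\in(0,1)$, speedup $\tilde\Omega(K)$ is achievable with $\tilde O(\min\{n,\varepsilon^{-2}\})$ bits of communication per agent.*

## 4 Communication Lower Bound

**Theorem 9.** *There are absolute constants $c,C>0$ with the following property. If $\min\{n,\varepsilon^{-2}\}\ge C$, there is a distribution over games such that, in any algorithm solving equilibrium learning in time $cn/\varepsilon^2$, every agent receives $\Omega(\min\{n,\varepsilon^{-2}\})$ bits in expectation.*

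We construct games whose approximate equilibria reveal the answers to many independent bandit problems. The following lemma, proved in Appendix B, says that short advice does not let one agent solve them all.

**Lemma 10.** *Let $0<\Delta\le1/2$. There are $s$ groups of $a\ge2$ coins with values $\pm1$. In each group $g$, an independent uniformly random coin $\sigma_g$ has mean $2\Delta$, and the others have mean $0$. A randomized procedure makes at most $sa/(800\Delta^2)$ adaptive tosses. It may also read an advice string, which can depend arbitrarily on $\sigma$ and on all randomness. The probability that the advice has at most $s/4$ bits and the procedure outputs $\sigma$ is at most $3e^{-s/10}$.*

*Proof of Theorem 9.* A smaller game can be padded by duplicating rows and columns, so we may assume that $n$ is a power of two. Let $\Delta=800\varepsilon$. Let $d$ be the largest power of two with $d\le\min\{n/2,\Delta^{-2}\}$, and let $a=n/d$. For large $C$ we have $d\ge64$, and hence $\Delta\le1/8$.

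Take the $d\times d$ Sylvester–Hadamard matrix and delete its all-ones column. Let $B\in\{\pm1\}^{d\times n}$ consist of the remaining columns and their negatives, repeated as needed.

The rows of the game are the pairs $(g,i)\in[d]\times[a]$. Each row has a coin, distributed as in Lemma 10 with $d$ groups. Sampling row $(g,i)$ against column $j$ returns the average of $B_{gj}$ and a toss of that coin. Thus
$$A_{(g,i),j}=\tfrac12B_{gj}+\Delta\cdot\mathbf 1[i=\sigma_g].$$

Let $x^\sigma$ be uniform on the rows $(g,\sigma_g)$. It earns exactly $\Delta$ against every column. So any $\varepsilon$-equilibrium $(x,y)$ has $\min_j(A^\top x)_j\ge\Delta-\varepsilon$.

Let $\bar x\in\mathbb R^d$ list the masses that $x$ gives to the groups, and let $\beta$ be the mass of $x$ outside the rows $(g,\sigma_g)$. By Parseval's identity, $\min_j(B^\top\bar x)_j\le-\|\bar x-\mathbf 1/d\|_2$. Therefore
$$\Delta\beta+\tfrac12\|\bar x-\mathbf 1/d\|_2\le\varepsilon,$$
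which gives
$$\|x-x^\sigma\|_1\le2\beta+\|\bar x-\mathbf 1/d\|_1\le\frac{2\varepsilon}\Delta+2\varepsilon\sqrt d\le\frac1{200}.$$

Decode $\hat\sigma_g=\arg\max_ix(g,i)$. A wrongly decoded group contributes at least $1/d$ to $\|x-x^\sigma\|_1$. Hence an agent that outputs an $\varepsilon$-equilibrium decodes at least $s\triangleq d-\lfloor d/200\rfloor$ groups correctly.

Fix an agent and a set $G$ of $s$ groups. Reveal $\sigma$ outside $G$ to the agent, and regard its incoming messages as advice. For small $c$, it takes at most $sa/(800\Delta^2)$ samples, so Lemma 10 applies to $G$. There are at most $(200e)^{d/200}\le e^{0.032d}$ choices of $G$. The probability that the agent succeeds while receiving at most $s/4$ bits is thus at most
$$3e^{0.032d-s/10}\le3e^{-0.067d}\le0.05 .$$
The agent therefore receives more than $s/4$ bits with probability at least $0.94$. This is at least $d/5=\Omega(\min\{n,\varepsilon^{-2}\})$ bits in expectation. ∎

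Summing over the agents gives the following.

**Corollary 11.** *If $\min\{n,\varepsilon^{-2}\}\ge C$, every algorithm with speedup at least $1/c$ exchanges $\Omega(K\min\{n,\varepsilon^{-2}\})$ bits in total on some game, in expectation.*

Corollaries 8 and 11 match up to logarithmic factors.

## Appendix A: Missing Details in Section 2.2

### A.1 Proof of Claim 2

Write $w=w_{r,t}$, $z=z_{r-1}$ and $p=(w+z)/2$. Given the past, $c_{r,t}(i)$ is a sum of independent terms $Y_j$ with $|Y_j|\le2$ and $\mathbb EY_j=M_{ij}(w(j)-z(j))$. So $\zeta_{r,t}$ has mean zero. Moreover,
$$\mathbb EY_j^2\le\frac{(w(j)-z(j))^2}{p(j)}\le4\Big(\sqrt{w(j)}-\sqrt{z(j)}\Big)^2 .$$
From $e^s\le1+s+s^2$ for $|s|\le1$, we get
$$\mathbb E\,e^{\pm\alpha(Y_j-\mathbb EY_j)}\le e^{\alpha^2\mathbb EY_j^2}.$$
Multiplying over $j$ and using (2) gives the first bound.

Each $h_r(i)$ is the average of $N$ independent $\pm1$ variables with mean $(Mz)(i)$. Lemma 12 gives the second bound. With a union bound, it also gives $\Pr[\|\xi_r\|_\infty^2>s]\le\min\{1,4ne^{-Ns/2}\}$. Integrating over $s\ge0$ gives the third. ∎

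### A.2 Proof of Lemma 3

**One step.** Fix $u\in\mathcal Z$ and omit the index $r$. The objective $G$ in Step 2(a) of LocalSolve equals $\lambda\sum_jw(j)\ln w(j)$ plus a linear function, where $\lambda=1+\frac1m\sum_\ell2^{-\ell}$. Its minimizer therefore satisfies $G(u)-G(w_t)=\lambda\,\mathrm{KL}(u\|w_t)$. Rearranging and dropping $\mathrm{KL}(w_t\|b_t)\ge0$ gives
$$\alpha\langle h,w_t-u\rangle+\frac1m\sum_\ell2^{-\ell}\Big[\mathrm{KL}(w_t\|a_\ell)+\mathrm{KL}(u\|w_t)-\mathrm{KL}(u\|a_\ell)\Big]\le\mathrm{KL}(u\|b_t)-\mathrm{KL}(u\|w_t). \tag{4}$$
By Lemma 13, which also defines $\psi$,
$$\alpha\langle c_t,w_t-u\rangle=\mathrm{KL}(u\|w_t)-\mathrm{KL}(u\|b_{t+1})+\psi(w_t,\alpha c_t). \tag{5}$$

**Telescoping.** Add (4) and (5) over all $r$ and $t$. The divergences on the right telescope within each epoch. By (3) and $\mathrm{KL}(u\|v_0)\le2\ln n$, their total is at most $2\ln n+4\nu R$.

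On the left, the first terms of the brackets sum to $\mathcal D$. For the other two terms, consider a block $I$ at level $\ell$. By convexity and (3),
$$\frac{2^{-\ell}}m\sum_{r\in I}\sum_t\Big[\mathrm{KL}(u\|w_{r,t})-\mathrm{KL}(u\|a_{r,\ell})\Big]\ge\mathrm{KL}(u\|z_I)-4\nu-\mathrm{KL}(u\|z_{I^-}).$$
Over the blocks of level $\ell$, this telescopes to at least $-2\ln n-4\nu R2^{-\ell}$. Summing over the levels and using $12\nu R\le1$, we obtain for every $u$
$$\alpha\sum_{r,t}\langle h_r+c_{r,t},\,w_{r,t}-u\rangle+\mathcal D\le2(L+1)\ln n+1+\sum_{r,t}\psi(w_{r,t},\alpha c_{r,t}).$$

Now substitute $h_r+c_{r,t}=Mw_{r,t}+\xi_r+\zeta_{r,t}$, use (1) and $\alpha m=\eta$, and maximize over $u$. This gives
$$\eta R\cdot\mathrm{gap}(\bar w)+\mathcal D\le2(L+1)\ln n+1+E_1+E_2+E_3+E_4, \tag{6}$$
where
$$E_1=\sum_{r,t}\psi(w_{r,t},\alpha c_{r,t}),\qquad E_2=\max_u\alpha\sum_{r,t}\langle\zeta_{r,t},u-w_{r,t}\rangle,$$
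$$E_3=\max_u\eta\sum_r\langle\xi_r,u\rangle,\qquad E_4=-\eta\sum_r\langle\xi_r,\bar w_r\rangle .$$

**Errors of LocalSolve.** Let $\bar c=M(w_{r,t}-z_{r-1})$. By (2), $\|\bar c\|_\infty^2\le4\kappa_{r,t}$. Condition on the past and apply Jensen's inequality to the two logarithms in $\psi$. Claim 2 and Lemma 13 give
$$\mathbb E\,\psi(w_{r,t},\alpha c_{r,t})\le\psi(w_{r,t},\alpha\bar c)+8\alpha^2\kappa_{r,t}\le12\alpha^2\kappa_{r,t}.$$
Each $\langle\zeta_{r,t},w_{r,t}\rangle$ has mean zero. So Claim 2 and Lemma 14 give
$$\mathbb EE_2\le2\ln n+8\alpha^2\sum_{r,t}\mathbb E\kappa_{r,t}.$$
Since $\sum_{r,t}\kappa_{r,t}=m\sum_rD_{r,0}\le m\mathcal D$ and $20\alpha^2m=1/4$,
$$\mathbb E[E_1+E_2]\le2\ln n+\tfrac14\mathbb E[\mathcal D]. \tag{7}$$

**Errors of GridProduct.** Claim 2 and Lemma 14 give $\mathbb EE_3\le2\ln n+R\eta^2/N$.

The average $\bar w_r$ depends on $\xi_r$, but $\langle\xi_r,z_{r-1}\rangle$ has mean zero. By (2) and convexity,
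$$\eta\langle\xi_r,z_{r-1}-\bar w_r\rangle\le2\eta\|\xi_r\|_\infty\sqrt{D_{r,0}}\le4\eta^2\|\xi_r\|_\infty^2+\tfrac14D_{r,0}.$$
By Claim 2 and the choice of $N$,
$$\mathbb E[E_3+E_4]\le2\ln n+\frac{R\eta^2(1+8\ln(4en))}N+\tfrac14\mathbb E[\mathcal D]\le2\ln n+1+\tfrac14\mathbb E[\mathcal D]. \tag{8}$$

Take expectations in (6) and apply (7) and (8). The constants add up to $2(L+3)\ln n+2=\Lambda$, which proves the lemma. ∎

## Appendix B: Missing Details in Section 4

### B.1 Proof of Lemma 10

Let $N_0=\lfloor1/(40\Delta^2)\rfloor$, and let $Y$ be the table of the first $N_0$ tosses of every coin. Generate each later toss from an independent uniform variable and the bit that says whether the coin is biased. Let $\omega$ consist of these uniform variables and the randomness of the procedure. It is independent of $(\sigma,Y)$.

At most $m_0=\lfloor sa/20\rfloor$ coins are tossed more than $N_0$ times. Record their bits in the order in which they are first needed, and pad with zeros to length $m_0$. This record has at most $s$ ones. Since $2/a\le1$, the number of possible records is at most
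$$\sum_{i\le s}\binom{m_0}i\le\Big(\frac a2\Big)^s\Big(1+\frac2a\Big)^{m_0}\le\Big(\frac a2\Big)^se^{s/10}.$$
The output is determined by $Y$, $\omega$, the record and the advice. So when the advice has at most $s/4$ bits, the output lies in a list $\mathcal L(Y,\omega)$ of size at most $2^{s/4+1}(a/2)^se^{s/10}$.

Let $\rho_\sigma(Y)$ be the likelihood ratio of $Y$ under $\sigma$ against the table in which all coins are fair. Under $\sigma$, its mean is $(1+4\Delta^2)^{sN_0}\le e^{s/10}$. By Markov's inequality, it exceeds $e^{s/5}$ with probability at most $e^{-s/10}$.

On the complementary event we change measure to the fair table, under which the list is independent of $\sigma$. This gives
$$\Pr[\sigma\in\mathcal L]\le e^{-s/10}+e^{s/5}\cdot\frac{2^{s/4+1}(a/2)^se^{s/10}}{a^s}\le e^{-s/10}+2e^{-s/5}\le3e^{-s/10}.\qquad∎$$

## Appendix C: Tools

The following facts are standard; see [7].

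**Lemma 12 (Hoeffding).** *Let $X$ be the average of $N$ independent variables in $[-1,1]$. Then $\mathbb E\,e^{s(X-\mathbb EX)}\le e^{s^2/(2N)}$ for all real $s$, and $\Pr[|X-\mathbb EX|>s]\le2e^{-Ns^2/2}$ for $s\ge0$.*

**Lemma 13.** *Let $w\in\mathcal Z$ have positive entries, let $g\in\mathbb R^{2n}$, and let $b\propto w\,e^{-g}$. Define*
$$\psi(w,g)=\langle g,w\rangle+\ln\sum_{i\le n}w(i)e^{-g(i)}+\ln\sum_{i>n}w(i)e^{-g(i)}.$$
*Then $\psi(w,g)\le\|g\|_\infty^2$, and for all $u\in\mathcal Z$,*
$$\langle g,w-u\rangle=\mathrm{KL}(u\|w)-\mathrm{KL}(u\|b)+\psi(w,g).$$

*Proof.* The identity follows by expanding $\mathrm{KL}(u\|b)$. By Lemma 12 with $N=1$, each half contributes at most $\|g\|_\infty^2/2$ to $\psi$. ∎

**Lemma 14.** *Let $f_1,f_2,\dots$ be a finite sequence of bounded random vectors in $\mathbb R^{2n}$, adapted to a filtration $(\mathcal F_t)$. Suppose $\mathbb E[e^{f_t(i)}\mid\mathcal F_{t-1}]\le e^{s_t}$ for all $i$, where $s_t$ is bounded and $\mathcal F_{t-1}$-measurable. Then*
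$$\mathbb E\max_{u\in\mathcal Z}\sum_t\langle f_t,u\rangle\le2\ln n+2\sum_t\mathbb Es_t .$$

*Proof.* Each $Y_i=\exp\sum_t(f_t(i)-s_t)$ has mean at most $1$. Within either half of the coordinates, Jensen's inequality gives $\mathbb E\max_i\ln Y_i\le\ln\sum_i\mathbb EY_i\le\ln n$. Adding the two halves proves the lemma. ∎
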